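# Revisiting Asymptotic Normality under the Cube Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the central limit theorem of Davezies, Hollard and Vergara Merino (2024) for treatment effect estimators in experiments randomized with the cube method. Expanding one product shows that, once the balanced term is removed, the estimation error has asymptotically the same characteristic function as under a coin toss. The central limit theorem for i.i.d. variables then applies. We keep the original hypotheses and need no moment computation, truncation or conditional central limit theorem. A separate short argument removes the Poisson approximation hypothesis for the fast implementation of the method.

## 1 Introduction

Researchers who observe covariates before an experiment can use them to form comparable treatment and control groups. The cube method of Deville and Tillé (2004) does so almost exactly, while respecting prescribed treatment probabilities. However, it makes assignments dependent, and their joint distribution has no closed form. This complicates the justification of confidence intervals.

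Davezies, Hollard and Vergara Merino (2024), hereafter DHV, provide such a justification in their main limit theorem (their Proposition 3). They assume finite second moments, linear conditional means and a Poisson approximation of the design. They show that the Horvitz-Thompson and Hájek estimators are asymptotically normal around both the sample and the population average treatment effect. For the latter, the variance is the efficiency bound of Hahn (1998).

We here derive this theorem from one observation. After the balanced term is removed, switching a unit's treatment does not change the conditional mean of its contribution to the estimation error. The switch therefore changes the conditional characteristic function of that contribution by order $1/n$ only. As a result, the conditional characteristic function of the whole error is a polynomial in the centered assignments whose coefficients of degree $k$ have total absolute value at most $M^k/k!$, with $M$ not depending on $n$. Under the Poisson approximation, only the constant term survives in expectation, and this term is what a coin toss would give.

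This paper relates to three strands of research. The first is limit theory for covariate-adaptive designs. The only proof of the theorem that we know is that of DHV, by the method of moments. For other designs, the usual route is a Lindeberg or Lyapunov theorem conditional on covariates and assignments (Bai, Romano and Shaikh, 2022; Ferman, Siqueira and Possebom, 2026; Zhang, Ma and Xin, 2026). We use the same conditioning, but we do not need a conditional Gaussian limit.

The second strand is limited independence, from which we borrow our technique. Expansions in centered products of binary variables go back at least to Bahadur (1961). It is a standard principle for small-bias distributions (Naor and Naor, 1993) that a polynomial with a bounded sum of absolute coefficients cannot distinguish such variables from independent ones. Closest to our argument, Gopalan, Kane and Meka (2015) show that limited independence preserves the expectation of products of complex variables with small total variance, and apply this to Fourier transforms of sums. Our contribution is to see that the theorem of DHV reduces to an elementary case of this principle. We use no result of these papers.

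The third strand studies the cube algorithm itself. Our balancing bound is that of Deville and Tillé (2004) and DHV, which we reprove. Chauvet (2014) obtains consistency under the fast algorithm of Chauvet and Tillé (2006) from the fact that each step moves few coordinates. We use his idea to obtain asymptotic normality for that algorithm without any Poisson approximation.

Section 2 introduces the framework and Section 3 recalls the algorithm. Section 4 states the results, and Section 5 compares the proofs. Appendix A proves the propositions, using a single lemma proved in Appendix B.

## 2 Setup

This section recalls the framework of DHV and records the identities on which the proof rests.

### 2.1 Data Generating Process and Assignment Design

Unit $i$ has potential outcomes $Y_i(0),Y_i(1)$ and covariates $X_i\in\mathbb R^p$, with $p$ fixed. We write $W_i=(Y_i(0),Y_i(1),X_i)$ and omit the index for a generic unit.

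**Assumption 1.** *The $W_i$, $i\ge1$, are i.i.d. and $\mathbb E\|W\|^2<\infty$.*

For each $n$, the researcher observes $\mathbf X=(X_1,\dots,X_n)$ and draws an assignment $\mathbf D=(D_1,\dots,D_n)\in\{0,1\}^n$.

**Assumption 2.** *Given $\mathbf X$, the assignment $\mathbf D$ is independent of $(Y_i(0),Y_i(1))_{i\le n}$. Moreover, $\mathbb P(D_i=1\mid\mathbf X)=\pi_i\in[c,1-c]$, where $\pi_i$ is a fixed function of $X_i$ and $c>0$.*

The *coin toss* is the design in which the $D_i$ are independent given $\mathbf X$. Under this design, the pairs $(W_i,D_i)$ are i.i.d.

### 2.2 Parameters of Interest and Estimators

The sample and population average treatment effects are

$$\theta_0=\frac1n\sum_{i=1}^n\big(Y_i(1)-Y_i(0)\big),\qquad \theta_0^*=\mu_1-\mu_0,\quad\text{where }\mu_d=\mathbb E\,Y(d).$$

Let

$$T_1=\frac1n\sum_{i=1}^n\frac{D_iY_i(1)}{\pi_i},\qquad T_0=\frac1n\sum_{i=1}^n\frac{(1-D_i)Y_i(0)}{1-\pi_i},$$

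and let $N_1,N_0$ be the same averages with the outcomes replaced by $1$. The Horvitz-Thompson and Hájek estimators are

$$\widehat\theta_{HT}=T_1-T_0,\qquad \widehat\theta_H=\frac{T_1}{N_1}-\frac{T_0}{N_0}.$$

The value of $\widehat\theta_H$ when a group is empty is immaterial, since $N_0$ and $N_1$ will tend to $1$ in probability.

### 2.3 Balancing Constraints

We measure the imbalance of a scalar or vector variable $G$ by

$$\Delta_n(G)=\frac1{\sqrt n}\sum_{i=1}^n(D_i-\pi_i)G_i .$$

The definitions give directly

$$\sqrt n(\widehat\theta_{HT}-\theta_0)=\Delta_n\Big(\frac{Y(1)}{\pi}+\frac{Y(0)}{1-\pi}\Big),\tag{1}$$

$$\sqrt n(N_1-1)=\Delta_n\Big(\frac1\pi\Big),\qquad \sqrt n(N_0-1)=-\Delta_n\Big(\frac1{1-\pi}\Big),\tag{2}$$

and hence

$$\sqrt n(\widehat\theta_H-\widehat\theta_{HT})=-\frac{T_1}{N_1}\Delta_n\Big(\frac1\pi\Big)-\frac{T_0}{N_0}\Delta_n\Big(\frac1{1-\pi}\Big).\tag{3}$$

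The balancing variables of DHV are $Z_1=\big(1,\frac{\pi}{1-\pi},\pi,\frac{X'}{1-\pi}\big)'$ for the treatment group and $Z_0=\frac{1-\pi}{\pi}Z_1$ for the control group. Both sets of constraints amount to $\Delta_n(A)=0$, where

$$A=\frac{Z_1}{\pi}=\frac{Z_0}{1-\pi}=\Big(\frac1\pi,\ \frac1{1-\pi},\ 1,\ \frac{X'}{\pi(1-\pi)}\Big)'\in\mathbb R^q,\qquad q=p+3.\tag{4}$$

Assumptions 1 and 2 imply $\mathbb E\|A\|^2<\infty$.

## 3 The Cube Method

Given $\mathbf X$, consider the polytope

$$K=\Big\{s\in[0,1]^n:\ \sum_{i=1}^nA_i(s_i-\pi_i)=0\Big\}.$$

The *flight phase* is a martingale in $K$ that starts at $(\pi_1,\dots,\pi_n)$. Each step fixes at least one more coordinate at $0$ or $1$, and the walk stops at a vertex $\boldsymbol\pi^*$ of $K$. The *landing phase* rounds the remaining coordinates at random, so that $\mathbf D$ has mean $\boldsymbol\pi^*$ given $\mathbf X$ and the flight. In particular, $D_i=\pi_i^*$ whenever $\pi_i^*\in\{0,1\}$.

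We allow any rule for choosing directions and any landing rule. We call the flight *fast* if each step changes at most $q+1$ coordinates, as in Chauvet and Tillé (2006). This property is used only in Proposition 3.

## 4 Statistical Properties of the Cube Method

This section states the balancing property, the limit theorem of DHV, and an extension of that theorem.

### 4.1 Balancing Approximation

**Proposition 1 (Balance).** *Under Assumptions 1 and 2, the cube method satisfies $\Delta_n(A)=o_p(1)$.*

Any linear function of $A$ can thus be dropped from the right-hand side of (1).

### 4.2 Variance Reduction

The theorem of DHV has two further hypotheses, namely their Assumption 4 and their Conjecture 1.

**Assumption 3 (Linearity).** *For $d\in\{0,1\}$, $Y(d)=Z_d'\beta_d+\varepsilon(d)$ with $\mathbb E(\varepsilon(d)\mid Z_d)=0$.*

For $1\le k\le n$, let

$$\rho_{n,k}=\max_{J\subseteq\{1,\dots,n\},\ |J|=k}\ \Big|\mathbb E\Big(\prod_{i\in J}(D_i-\pi_i)\ \Big|\ \mathbf X\Big)\Big|,$$

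and let $\rho_{n,k}=0$ for $k>n$. Note that $\rho_{n,k}\le1$.

**Assumption 4 (Poisson Approximation).** *For each $k\ge1$, $\rho_{n,k}\to0$ almost surely.*

The indices in DHV's formulation must be read as distinct, as they are here, because $\mathbb E((D_i-\pi_i)^2\mid\mathbf X)\ge c(1-c)$.

With $\beta=\beta_1+\beta_0$, define

$$V_0=\mathbb E\Big[\pi(1-\pi)\Big(\frac{\varepsilon(1)}\pi+\frac{\varepsilon(0)}{1-\pi}\Big)^2\Big],\qquad V_0^*=\mathbb V(Z_1'\beta_1-Z_0'\beta_0)+\mathbb E\Big[\frac{\varepsilon(1)^2}\pi+\frac{\varepsilon(0)^2}{1-\pi}\Big],$$

$$\Sigma_0=\mathbb E\Big[\frac{\pi}{1-\pi}(Z_0'\beta)^2\Big],\qquad \Sigma_H=\mathbb E\Big[\pi(1-\pi)\Big(A'\beta-\frac{\mu_1}\pi-\frac{\mu_0}{1-\pi}\Big)^2\Big].$$

These quantities may vanish, and $\mathcal N(0,0)$ denotes the point mass at zero.

**Proposition 2 (Asymptotic Normality).** *Suppose that Assumptions 1–3 hold.*

*(i) If the design is the cube method and Assumption 4 holds, then for $\widehat\theta\in\{\widehat\theta_{HT},\widehat\theta_H\}$,*

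$$\sqrt n(\widehat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,V_0),\qquad \sqrt n(\widehat\theta-\theta_0^*)\xrightarrow{d}\mathcal N(0,V_0^*).$$

*(ii) If the design is the coin toss, then*

$$\sqrt n(\widehat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,V_0+\Sigma),\qquad \sqrt n(\widehat\theta-\theta_0^*)\xrightarrow{d}\mathcal N(0,V_0^*+\Sigma),$$

*with $\Sigma=\Sigma_0$ for $\widehat\theta=\widehat\theta_{HT}$ and $\Sigma=\Sigma_H$ for $\widehat\theta=\widehat\theta_H$.*

This is Proposition 3 of DHV, with one necessary correction to the coin-toss benchmark. Their statement uses $\Sigma_0$ for both estimators, while their proof of that part treats only $\widehat\theta_{HT}$. To see that the two cases differ, take $\pi=1/2$ and $Y(0)=Y(1)=1$. Then $\Sigma_0=4$, although $\widehat\theta_H=\theta_0=\theta_0^*=0$ whenever both groups are nonempty. Since $\Sigma_H\ge0$, their conclusion that the cube method weakly reduces the asymptotic variance holds for both estimators.

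### 4.3 Relaxing the Poisson Approximation

Assumption 4 can fail for a fast flight. Take $\pi=1/2$, constant covariates and $n$ even, so that the only constraint is $\sum_i s_i=n/2$. A flight that moves units $1$ and $2$, then units $3$ and $4$, and so on, gives $D_1+D_2=1$ and $\rho_{n,2}=1/4$. The next result covers such designs. It plays no role in the proof of Proposition 2.

**Proposition 3 (Asymptotic Normality without Assumption 4).** *Under Assumptions 1–3, the conclusions of Proposition 2(i) hold for the cube method if either (a) $\rho_{n,2}\to0$ almost surely, or (b) the flight is fast.*

For the fast algorithm, the limit theorem therefore rests on no conjecture, whatever the ordering of the units and the landing rule.

## 5 Discussion

### 5.1 Comparison with Other Proofs

DHV compute all conditional moments for bounded variables, sorting the terms by the multiplicities of their indices. They find the limits with a strong law for U-statistics and apply a conditional version of the moment convergence theorem. They then remove boundedness by truncation. For the population effect, they combine a conditional and an unconditional limit using a theorem of Chen and Rao (2007).

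The conditional Lindeberg route would avoid the moments, but it leaves three tasks. One must verify a conditional Lindeberg condition, prove that a conditional variance involving the dependent assignments converges, and combine two limits.

None of these steps appears in our proof of Proposition 2. They are replaced by the single inequality (B.3), which holds for every $n$ and treats the sample and population effects at once. The Gaussian limit and its variance come from an i.i.d. sum.

### 5.2 Future Research and Limitations

Like the theorem it reproves, Proposition 2 concerns a fixed number of covariates and linear conditional means. We do not address a growing dimension or nonlinear means. Nor do we determine which implementations of the cube method satisfy Assumption 4. The imbalance comparisons and the randomization test of DHV are separate results that we do not revisit.

## References

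Bahadur, R. R. (1961). A representation of the joint distribution of responses to $n$ dichotomous items. In *Studies in Item Analysis and Prediction*. Stanford University Press.

Bai, Y., J. P. Romano and A. M. Shaikh (2022). Inference in experiments with matched pairs. *Journal of the American Statistical Association* 117, 1726–1737.

Chauvet, G. (2014). A note on the consistency of the Narain-Horvitz-Thompson estimator. arXiv:1412.2887.

Chauvet, G. and Y. Tillé (2006). A fast algorithm for balanced sampling. *Computational Statistics* 21, 53–62.

Chen, J. and J. N. K. Rao (2007). Asymptotic normality under two-phase sampling designs. *Statistica Sinica* 17, 1047–1064.

Davezies, L., G. Hollard and P. Vergara Merino (2024). Revisiting randomization with the cube method. arXiv:2407.13613.

Deville, J.-C. and Y. Tillé (2004). Efficient balanced sampling: the cube method. *Biometrika* 91, 893–912.

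Ferman, B., D. Siqueira and V. Possebom (2026). Partial identification under stratified randomization. arXiv:2601.12566.

Gopalan, P., D. M. Kane and R. Meka (2015). Pseudorandomness via the discrete Fourier transform. arXiv:1506.04350.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66, 315–331.

Naor, J. and M. Naor (1993). Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing* 22, 838–856.

Zhang, S., W. Ma and J. Xin (2026). Two-stage randomization with a learned balancing score: efficiency and robust inference. arXiv:2611.36996.

## Appendix A. Proofs of Propositions

Besides dominated convergence and Slutsky's lemma, the two appendices use three classical limit theorems.

- *Strong law:* averages of i.i.d. integrable variables converge almost surely to their mean.
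- *Central limit theorem:* if the $\zeta_i$ are i.i.d. with mean $0$ and variance $\sigma^2<\infty$, then $n^{-1/2}\sum_{i\le n}\zeta_i\xrightarrow{d}\mathcal N(0,\sigma^2)$.
- *Lévy's theorem:* $S_n\xrightarrow{d}S$ if and only if the characteristic function of $S_n$ converges pointwise to that of $S$.

### A.1 Proof of Balance (Proposition 1)

Let $F=\{i:0<\pi_i^*<1\}$. If $|F|>q$, there is a vector $v\ne0$ supported on $F$ with $\sum_iA_iv_i=0$. Then $\boldsymbol\pi^*\pm\lambda v\in K$ for small $\lambda>0$, which is impossible at a vertex. Hence $|F|\le q$. Since $\boldsymbol\pi^*\in K$,

$$\|\Delta_n(A)\|=\frac1{\sqrt n}\Big\|\sum_{i\in F}(D_i-\pi_i^*)A_i\Big\|\le\frac q{\sqrt n}\max_{i\le n}\|A_i\|.$$

The right-hand side is $o_p(1)$ because, for each $\eta>0$,

$$\mathbb P\Big(\max_{i\le n}\|A_i\|>\eta\sqrt n\Big)\le n\,\mathbb P\big(\|A\|>\eta\sqrt n\big)\le\eta^{-2}\,\mathbb E\big(\|A\|^2\mathbf 1\{\|A\|>\eta\sqrt n\}\big)\to0.\qquad\square$$

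### A.2 Proof of Asymptotic Normality (Proposition 2)

Each of $Z_0$ and $Z_1$ is a function of $X$. Each also determines $\pi$, through its third coordinate, and then $X$. Assumption 3 therefore gives $\mathbb E(\varepsilon(d)\mid X)=0$, so the square-integrable variable

$$R=\frac{\varepsilon(1)}\pi+\frac{\varepsilon(0)}{1-\pi}$$

satisfies $\mathbb E(R\mid X)=0$.

Let $(\theta,U,V)$ stand for either $(\theta_0,\,0,\,V_0)$ or $(\theta_0^*,\,Y(1)-Y(0)-\theta_0^*,\,V_0^*)$. By (1) and (4),

$$\sqrt n(\widehat\theta_{HT}-\theta)=\frac1{\sqrt n}\sum_{i=1}^nU_i+\Delta_n(R+A'\beta).\tag{A.1}$$

In both cases $\mathbb EU=0$ and

$$\mathbb EU^2+\mathbb E\big[\pi(1-\pi)R^2\big]=V.\tag{A.2}$$

In the first case, this is the definition of $V_0$. In the second, it follows from $\mathbb EU^2=\mathbb V(Z_1'\beta_1-Z_0'\beta_0)+\mathbb E[(\varepsilon(1)-\varepsilon(0))^2]$ and the identity

$$(\varepsilon(1)-\varepsilon(0))^2+\pi(1-\pi)R^2=\frac{\varepsilon(1)^2}\pi+\frac{\varepsilon(0)^2}{1-\pi}.$$

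**Cube method.** Proposition 1 gives $\Delta_n(A'\beta)=o_p(1)$. By Lemma B.1(b) with $G=R$, the limit of (A.1) is $\mathcal N(0,V)$.

The variables $1/\pi$ and $1/(1-\pi)$ are coordinates of $A$. Their imbalances are thus $o_p(1)$, and $N_d\to1$ in probability by (2). Also $T_d=O_p(1)$, since $\mathbb E|T_d|\le\mathbb E|Y(d)|$. Hence (3) is $o_p(1)$, and $\widehat\theta_H$ has the same limit.

**Coin toss.** For $\widehat\theta=\widehat\theta_{HT}$, (A.1) has the form

$$\sqrt n(\widehat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^nU_i+\Delta_n(R+h)+o_p(1)\tag{A.3}$$

with $h=A'\beta$. Moreover, $T_d/N_d\to\mu_d$ in probability by the law of large numbers, and the two imbalances in (3) are $O_p(1)$ by Lemma B.1(a). So (A.3) also holds for $\widehat\theta=\widehat\theta_H$, with $h=A'\beta-\mu_1/\pi-\mu_0/(1-\pi)$.

Apply Lemma B.1(a) with $G=R+h$. Since $h$ is a function of $X$ and $\mathbb E(R\mid X)=0$, (A.2) shows that the limiting variance is $V+\mathbb E[\pi(1-\pi)h^2]$. This is $V+\Sigma_0$ for $\widehat\theta_{HT}$, by (4), and $V+\Sigma_H$ for $\widehat\theta_H$. $\square$

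### A.3 Proof of Asymptotic Normality without Assumption 4 (Proposition 3)

Assumption 4 enters the preceding proof only through the limit (B.4) in Appendix B. We keep the notation of that appendix and derive (B.4) from (a) or (b).

**First step: a variance bound.** Let $r_n=\rho_{n,2}$ in case (a) and $r_n=0$ in case (b). For any complex numbers $z_i$ depending only on $\mathbf X$,

$$\mathbb E\Big(\Big|\sum_iz_i(D_i-\pi_i)\Big|^2\ \Big|\ \mathbf X\Big)\le(q+1)\sum_i|z_i|^2+r_n\Big(\sum_i|z_i|\Big)^2.\tag{A.4}$$

In case (a), it suffices to expand the square.

In case (b), we adapt the argument of Chauvet (2014). Let $\delta(1),\dots,\delta(n)$ be the increments of the flight, padded with zeros, and let $\delta(n+1)=\mathbf D-\boldsymbol\pi^*$. Each has at most $q+1$ nonzero coordinates; for the last one, this follows from $|F|\le q$ in Section A.1. By orthogonality of martingale increments and the Cauchy-Schwarz inequality, the left-hand side of (A.4) equals

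$$\sum_\ell\mathbb E\Big(\Big|\sum_iz_i\delta_i(\ell)\Big|^2\ \Big|\ \mathbf X\Big)\le(q+1)\sum_i|z_i|^2\sum_\ell\mathbb E\big(\delta_i(\ell)^2\mid\mathbf X\big).$$

By orthogonality again, the last sum over $\ell$ is $\pi_i(1-\pi_i)\le1$. This proves (A.4).

**Second step: the product.** We take logarithms, as in Gopalan, Kane and Meka (2015, Section 2.4). The strong law implies $w_n/n\to0$, and hence $m_n=\max_{i\le n}w_i/n\to0$, almost surely. Fix a covariate sequence along which $M<\infty$, $m_n\to0$ and $r_n\to0$.

We have

$$|\varphi_i(d)-1|\le\frac{|t|}{\sqrt n}\,\mathbb E\big(|\xi_i(d)|\ \big|\ X_i\big)\le\sqrt{2m_n}.$$

For large $n$, it follows that $|a_i|\ge1/2$ for all $i\le n$. By (B.2), the numbers $z_i=b_i/a_i$ then satisfy $\sum_i|z_i|\le2M$ and $\sum_i|z_i|^2\le4Mm_n\to0$. Since $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$, the product in (B.1) equals $e^{L_n}\prod_ia_i$ for large $n$, where

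$$\Big|L_n-\sum_iz_i(D_i-\pi_i)\Big|\le\sum_i|z_i|^2 .$$

By (A.4), $L_n\to0$ in probability under the design. The product in (B.1) differs from $\prod_ia_i$ by at most $\min(2,|e^{L_n}-1|)$. Taking expectations over $\mathbf D$ gives (B.4). $\square$

## Appendix B. A Lemma for the Cube Method

**Lemma B.1 (Replacement by a Coin Toss).** *Suppose that Assumptions 1 and 2 hold. Let $U$ and $G$ be real square-integrable functions of $W$ with $\mathbb EU=0$. Then*

$$S_n=\frac1{\sqrt n}\sum_{i=1}^n\big(U_i+(D_i-\pi_i)G_i\big)\xrightarrow{d}\mathcal N\Big(0,\ \mathbb EU^2+\mathbb E\big[\pi(1-\pi)G^2\big]\Big)$$

*in each of the following cases:*

*(a) the design is the coin toss;*

*(b) the design satisfies Assumption 4 and $\mathbb E(G\mid X)=0$.*

**Proof.** (a) The summands are i.i.d. Given $W_i$, the variable $D_i-\pi_i$ has mean $0$ and variance $\pi_i(1-\pi_i)$. The summands are thus centered with the stated variance, and the central limit theorem applies.

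(b) Fix $t\in\mathbb R$ and write $\iota=\sqrt{-1}$. For $d\in\{0,1\}$, let

$$\xi_i(d)=U_i+(d-\pi_i)G_i,\qquad \varphi_i(d)=\mathbb E\big(e^{\iota t\xi_i(d)/\sqrt n}\mid X_i\big).$$

Then $\varphi_i(d)=a_i+(d-\pi_i)b_i$, where

$$a_i=\pi_i\varphi_i(1)+(1-\pi_i)\varphi_i(0),\qquad b_i=\varphi_i(1)-\varphi_i(0).$$

By Assumptions 1 and 2, the $W_i$ are independent given $(\mathbf X,\mathbf D)$, each with its conditional law given $X_i$. Hence

$$\mathbb E\big(e^{\iota tS_n}\mid\mathbf X,\mathbf D\big)=\prod_{i=1}^n\big(a_i+(D_i-\pi_i)b_i\big).\tag{B.1}$$

Clearly $|a_i|\le1$. To bound $b_i$, apply $|e^{\iota x}-1-\iota x|\le x^2/2$ in $\varphi_i(1)$ and $\varphi_i(0)$. The linear terms cancel, because $\xi_i(1)-\xi_i(0)=G_i$ has mean zero given $X_i$. This leaves

$$|b_i|\le\frac{w_i}n,\qquad w_i=\frac{t^2}2\,\mathbb E\big(\xi_i(0)^2+\xi_i(1)^2\mid X_i\big).\tag{B.2}$$

The $w_i$ are i.i.d. and integrable. By the strong law, $M=\sup_n\frac1n\sum_{i\le n}w_i$ is almost surely finite, and $\sum_{i\le n}|b_i|\le M$ for every $n$.

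Now expand (B.1) over the set $J$ of factors that contribute $(D_i-\pi_i)b_i$, and take expectations given $\mathbf X$. The empty set gives $\prod_ia_i$. Since $k!\sum_{|J|=k}\prod_{i\in J}|b_i|\le(\sum_i|b_i|)^k$, we obtain

$$\Big|\mathbb E\big(e^{\iota tS_n}\mid\mathbf X\big)-\prod_{i=1}^na_i\Big|\ \le\ \sum_{k\ge1}\rho_{n,k}\sum_{|J|=k}\ \prod_{i\in J}|b_i|\ \le\ \sum_{k\ge1}\rho_{n,k}\frac{M^k}{k!}.\tag{B.3}$$

Almost surely, each term of the last series tends to zero by Assumption 4 and is at most $M^k/k!$. Dominated convergence for series gives

$$\mathbb E\big(e^{\iota tS_n}\mid\mathbf X\big)-\prod_{i=1}^na_i\to0\quad\text{almost surely.}\tag{B.4}$$

This difference has modulus at most $2$, so $\mathbb Ee^{\iota tS_n}-\mathbb E\prod_ia_i\to0$.

Finally, (B.1) also holds under the coin toss with the same probabilities $\pi_i$. Its factors are then independent given $\mathbf X$, with means $a_i$. So $\mathbb E\prod_ia_i$ is the characteristic function of $S_n$ at $t$ under the coin toss. Part (a) and Lévy's theorem conclude the proof. $\square$
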